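\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inp}[1]{\langle #1\rangle}
\newcommand{\eig}{\operatorname{eig}_{\max}}
\newcommand{\re}{\operatorname{Re}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{\bf Where Adversarial Debiasing Stops:\\ The Perturbed Projection Update and the Edge of Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarial debiasing trains a classifier against an adversary that tries to recover a sensitive attribute. A standard version projects the adversary's gradient out of the classifier's gradient. We identify its limit for full-batch alternating updates with constant learning rates, a strongly concave adversary, an adversary weight $\alpha_0t^{-p}$ with $0<p\le1$, and an arbitrarily small, polynomially decaying random perturbation.

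When fairness imposes at least two independent conditions and conflicts with accuracy, the iterates almost surely do not converge to a fair classifier. Under nondegeneracy conditions and for a small learning rate $\eta$, they converge instead to a point of the fairness--accuracy frontier where an explicit sharpness equals exactly $2/\eta$. For convex--concave models with a strongly convex classification loss, this holds from every initial point. For nonconvex models, it holds on runs that remain in a compact region where every critical point of the unfairness is fair. The possible limits do not depend on $\alpha_0$ or $p$. Their unfairness is of order $\eta^2$, and we compute the leading constant.
\end{abstract}

\section{Introduction}
A classifier trained only for accuracy can treat demographic groups very differently, even if it never sees the sensitive attribute. One response is to train it against an adversary that tries to recover the attribute \cite{edwards,madras,zhang}. Zhang, Lemoine and Mitchell \cite{zhang} added a further step: before the classifier moves, the component of its gradient along the adversary's gradient is removed. Celis and Keswani \cite{celis} set out to analyze this \emph{modified update}. They asked whether it reaches a fair classifier, how much accuracy it gives up, and when it improves on the update without projection.

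Their fairness guarantee for gradient descent assumes that the classification gradient is bounded by a multiple of the fairness gradient. Every fair classifier is then already stationary for the classification loss, so the two goals do not conflict. They also observed that the outcome hardly depends on how the adversary weight $\alpha$ decays, and they left open whether their assumptions on $\alpha$ can be removed.

We treat the case of conflict, with constant learning rates and decaying weights as in their experiments. The weight $\alpha$ pushes the classifier slowly along the fairness--accuracy frontier. The projection acts as a Lagrange multiplier, which grows until the frontier becomes unstable for the given learning rates. Oscillations then push the classifier back. We prove that the two effects balance exactly at the boundary of stability.

\subsection{Our Contributions}
All results concern smooth losses, a strongly concave adversary and the perturbed alternating iteration of Section~\ref{sec:alg}. The adversary has learning rate $\eta_1$ and the classifier has learning rate $\eta_2$.

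\paragraph{Exact fairness is not reached.} Almost surely, the iterates do not converge to a fair classifier at which the classification gradient is nonzero and the Hessian of the unfairness has rank at least two (Theorem~\ref{thm:nofair}). No convexity in the classifier is needed. The quadratic adversary of \cite{celis} already imposes two conditions.

\paragraph{The last iterate converges to the edge of stability.} We define a sharpness that includes the adversary's reaction. Consider an arc of the frontier that satisfies a second-order condition and ends where the sharpness first crosses $2/\eta_2$ transversally. Almost every run with a limit point on this arc converges to its endpoint (Theorem~\ref{thm:edge}). The dimension is arbitrary, and several directions may lose stability together.

\paragraph{The learning rates set the price of fairness.} For small $\eta_2$ and under nondegeneracy conditions, almost every run confined to a compact set without spurious critical points converges to such an endpoint (Theorem~\ref{thm:price}). To leading order, its unfairness is $\kappa^2\chi\eta_2^2/8$ and its loss is $\kappa\chi\eta_2/2$ below that of a locally optimal fair classifier. The constants $\kappa,\chi$ are explicit and do not involve $\alpha$. Remark~\ref{rem:gain} quantifies the gain from the projection.

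\paragraph{A dichotomy for convex models.} For regular convex--concave models with a strongly convex classification loss, no confinement is needed (Theorem~\ref{thm:convex}). With one fairness condition, the iterates converge to the best fair classifier. With two or more conditions and small $\eta_2$, they converge to the edge of stability.

\subsection{Notation}
The classifier has parameters $w\in\R^n$, $n\ge2$, and the adversary has parameters $u\in\R^k$. We write $\theta=(w,u)$. The case $k=0$ is a fixed fairness regularizer. The classification loss is $L_C(w)$. The adversary maximizes $L_F(w,u)$ and the classifier tries to make it small.

We write $\Pi_v$ for the orthogonal projection onto the span of $v$, with $\Pi_0=0$. For a symmetric matrix $S$ and a subspace $E$, $S|E$ is the restriction of the quadratic form to $E$, and $\eig$ denotes the largest eigenvalue. Positive constants $c,C$ may change from line to line.

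\subsection{Fairness Metric}
We normalize $L_F$ so that $L_F(w,0)\ge0$ for all $w$. One should think of $u=0$ as the best adversary that ignores the classifier.

\begin{definition}[Unfairness]
The unfairness of $w$ is $U(w)=\max_uL_F(w,u)\ge0$, and $w$ is \emph{fair} if $U(w)=0$. A fair point is \emph{regular of rank $m$} if near it $U=\frac12\norm{g}^2$ for a smooth map $g$ into $\R^m$ whose Jacobian has rank $m$.
\end{definition}
\noindent The rank counts the independent conditions that fairness imposes.

\section{Related Work}
The modified update is due to \cite{zhang}. That paper argues that in the convex--concave case, if the iterates converge, then the adversary has no advantage at the limit. Theorem~\ref{thm:convex} shows that this inference fails for the perturbed iteration with the schedules of \cite{celis}. The reduction of \cite{agarwal} also treats fair classification as a game, but it uses a best-response oracle for the classifier.

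Without a learned adversary, similar updates appear as gradient surgery \cite{yu,hsieh}, the dynamic barrier method \cite{gong,cao}, and the reduced orthogonal directions method \cite{schechtman}. The closest guarantees are those of \cite{schechtman,cao}. With a step size $\eta$ tuned to the horizon, they find an approximately stationary iterate whose squared infeasibility is $O(\eta^2)$. These are upper bounds for the best iterate. We allow an adversary that learns at the same time, prove convergence of the whole sequence, and identify the limit.

The edge of stability of gradient descent was documented in \cite{cohen}. The idea that oscillations push the iterates back to the stable region is the self-stabilization of \cite{damian}; see also \cite{lyu} for normalized networks and \cite{gan,litman} for recent analyses. Self-tuning to a bifurcation was studied earlier in \cite{moreau}. To our knowledge, none of this work treats the projected update.

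Our proofs borrow several standard tools. Avoidance of unstable points goes back to \cite{pemantle}, and we use the coupling argument of \cite{jin}, extended to points where the update is discontinuous. We study limit sets in the manner of stochastic approximation \cite{benaim}. The curves in the proof of Theorem~\ref{thm:price} are classical penalty paths \cite{fiacco}.

\section{Model}\label{sec:model}
Throughout, $L_C$ and $L_F$ are $C^\infty$ with $L$-Lipschitz gradients, $L_F(w,\cdot)$ is $\gamma$-strongly concave, and $0<\eta_1,\eta_2\le1/L$. At a point $\theta$ we write
\[
v=\nabla_wL_F,\qquad e=\nabla_uL_F,\qquad d=\nabla L_C-\Pi_v\nabla L_C,
\]
\[
J=\nabla^2_{uw}L_F\in\R^{k\times n},\qquad M=-\nabla^2_{uu}L_F,\qquad N=\tfrac2{\eta_1}I-M,\qquad G[Z]=\nabla^2_{ww}L_F+J^\top ZJ .
\]
Note that $0\prec M\preceq N$. The best response $u(w)$ is smooth, and at $(w,u(w))$ we have $\nabla U=v$ and $\nabla^2U=G[M^{-1}]$.

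If $w$ is fair, then $u(w)=0$ and $w$ minimizes $L_F(\cdot,0)$. So at $(w,0)$ we have $v=0$ and $\nabla^2_{ww}L_F\succeq0$. Consequently, at a fair point,
\begin{equation}\label{eq:kernel}
G[Z]\succeq0\quad\text{and}\quad\ker G[Z]=\ker\nabla^2U\subseteq\ker J\qquad\text{for every }Z\succ0 .
\end{equation}

\subsection{Fairness Adversaries}
\paragraph{Linear adversary.} Let $L_F=u^\top Qw-\frac12\norm u^2$, where each row of $Q$ is a difference between the mean feature vectors of two groups. Then $U=\frac12\norm{Qw}^2$, and every fair point is regular of rank $\operatorname{rank}Q$. Two groups give one row. Three groups, or two groups compared separately on each label, give two rows.

\paragraph{Polynomial adversary.} Following \cite{celis}, let the adversary run logistic regression on $1,w^\top x,\dots,(w^\top x)^m$ to predict a binary attribute. Shift the intercept so that $u=0$ predicts the base rate. Let $L_F$ be the improvement in log-loss over $u=0$, minus $\frac\gamma2\norm u^2$. A positive multiple of the squared gap between the mean scores may be added. Then $w$ is fair exactly when the first $m$ moments of $w^\top x$ agree in the two groups. By the Morse--Bott lemma, it is regular of rank $m$ if the moment gaps have independent gradients.

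This adversary has Lipschitz gradients only on bounded sets, which is enough for Section~\ref{sec:theory}. One takes $L$ to be the Lipschitz constant on a product of open balls $B_1\times B_2$ with $u(B_1)\subset B_2$, and considers only points and runs in a compact subset of that product.

\subsection{The Frontier and Its Edge}
\begin{definition}[Frontier and Sharpness]
A point $\theta$ is a \emph{frontier point} if $e=0$, $v\ne0$ and $\nabla L_C+\lambda v=0$ for some $\lambda>0$. At such a point let
\[
S=\nabla^2L_C+\lambda G[N^{-1}],\qquad R=\nabla^2L_C+\lambda G[MN^{-2}].
\]
Its \emph{sharpness} is $s=\eig(S|v^\perp)$. It is \emph{strict} if $R|v^\perp\succ0$.
\end{definition}

Since $M\preceq N$, we have $R\preceq\nabla^2(L_C+\lambda U)$. So strictness implies the second-order condition for minimizing $L_C$ at a given level of unfairness. It is automatic if $L_C$ is strongly convex and $L_F$ is convex in $w$.

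At a strict point, the equations $\nabla L_C+\lambda\nabla U=0$ and $L_C=\ell$ have a nonsingular Jacobian in $(w,\lambda)$. Hence the nearby frontier is a smooth curve $\Gamma(\ell)$, parametrized by the loss $\ell=L_C$. Along it $dU/d\ell=-1/\lambda$, so larger $\ell$ means a fairer classifier.

\begin{definition}[Edge Point]
A strict frontier point $\theta_*=\Gamma(\ell_*)$ is an \emph{edge point} if $s(\ell_*)=2/\eta_2$ and, for some $c>0$,
\begin{equation}\label{eq:trans}
s(\ell)\le2/\eta_2-c(\ell_*-\ell)\quad\text{for $\ell$ slightly below $\ell_*$}.
\end{equation}
An \emph{approach arc} is a curve $\Gamma([\ell_0,\ell_*])$ of strict frontier points, with $\ell_0<\ell_*$ and $s<2/\eta_2$ on $[\ell_0,\ell_*)$.
\end{definition}

Condition \eqref{eq:trans} implies that $s>2/\eta_2$ slightly above $\ell_*$. To see this, extend a top eigenvector at $\ell_*$ to a smooth unit vector $a(\ell)\perp v$. The function $a^\top Sa$ is at most $s$ and equals it at $\ell_*$, so its derivative there is at least $c$.

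On a given curve, \eqref{eq:trans} holds at the first crossing from below for almost every $\eta_2$. Indeed, $s$ is locally Lipschitz and does not depend on $\eta_2$. So it maps the points where $s'$ is zero or undefined to a null set.

\section{Algorithms}\label{sec:alg}
\subsection{Descent/Ascent with the Normal Update}
For a weight $\lambda>0$, the normal update is
\[
w'=w-\eta_2(\nabla L_C+\lambda v),\qquad u'=u+\eta_1\nabla_uL_F(w',u).
\]
Its fixed points with $v\neq0$ are the frontier points with multiplier $\lambda$.

\subsection{Descent/Ascent with the Modified Update}
The modified update is the map $F_\alpha(w,u)=(w',u')$ given by
\[
w'=w-\eta_2(d+\alpha v),\qquad u'=u+\eta_1\nabla_uL_F(w',u).
\]
We use the zero-sum signs of \cite{zhang}. The formulas in \cite{celis} have both players ascend $L_F$; for $k=0$ the two conventions agree after a change of sign. We study
\begin{equation}\label{eq:alg}
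\theta_{t+1}=F_{\alpha_t}(\theta_t)+\sigma_t\xi_t,\qquad\alpha_t=\alpha_0t^{-p},\qquad\sigma_t=\sigma_0t^{-q}.
\end{equation}
The $\xi_t$ are independent and uniform in the unit ball. The parameters $\alpha_0,\sigma_0>0$, $p\in(0,1]$ and $q>1$ are arbitrary. Thus $\sum\alpha_t=\infty$, $\sum\sigma_t<\infty$ and $\sigma_t=o(\alpha_t)$.

\begin{remark}[Reason for the perturbation]
Take $k=0$, $L_C=\frac12\norm{w-b}^2$ with $b\ne0$, and $L_F=\frac12\norm w^2$. The frontier consists of the points $b/(1+\lambda)$, the sharpness is $1+\lambda$, and the edge point is $\eta_2b/2$. If $\eta_2\alpha_0<1$, an unperturbed run started exactly on the frontier stays on it and passes through its unstable part. The perturbation removes such runs.
\end{remark}

\section{Theoretical Results}\label{sec:theory}
\subsection{Stability With and Without the Projection Term}
\begin{lemma}[Linearization]\label{lem:lin}
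At a frontier point, $DF_0$ maps $E=v^\perp\times\R^k$ into itself. Let $A$ be its restriction to $E$.
\begin{enumerate}[label=(\alph*),nosep]
\item If $s>2/\eta_2$, or if $\nabla^2(L_C+\lambda U)|v^\perp$ has a negative eigenvalue, then $A$ has an eigenvalue of modulus greater than $1$.
\item If the point is strict and $s<2/\eta_2$, all eigenvalues of $A$ have modulus less than $1$.
\item If the point is strict and $s=2/\eta_2$, then $-1$ is the only eigenvalue of modulus at least $1$, and it is semisimple. At nearby frontier points with $s<2/\eta_2$, every eigenvalue $\omega$ satisfies $|\omega|^2\le1-c(2/\eta_2-s)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $H=\nabla^2L_C+\lambda\nabla^2_{ww}L_F$. Near the point we have $d=(I-\Pi_v)(\nabla L_C+\lambda v)$, and the second factor vanishes at the point. So $DF_0$ sends $(a,b)$ to
\begin{equation}\label{eq:lin}
a'=a-\eta_2(I-\Pi_v)(Ha+\lambda J^\top b),\qquad b'=b+\eta_1(Ja'-Mb).
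\end{equation}
This preserves $E$. The eigenvalues of $I-\eta_1M$ lie in $[0,1)$. Hence an eigenvector of $A$ with eigenvalue $\omega\notin[0,1)$ has $a\ne0$ and
\begin{equation}\label{eq:b}
b=\eta_1\omega\big((\omega-1)I+\eta_1M\big)^{-1}Ja .
\end{equation}
It follows that a real $\omega$ with $|\omega|\ge1$ is an eigenvalue exactly when
\[
T(\omega)=\Big(\tfrac{\omega-1}{\eta_2}I+H+\lambda\eta_1\omega J^\top\big((\omega-1)I+\eta_1M\big)^{-1}J\Big)\Big|v^\perp
\]
is singular. We have $T(-1)=(S-\frac2{\eta_2}I)|v^\perp$ and $T(1)=\nabla^2(L_C+\lambda U)|v^\perp$. Also $T(\omega)=\frac\omega{\eta_2}I+O(1)$ as $|\omega|\to\infty$. The intermediate value theorem, applied to the largest or smallest eigenvalue of $T$, proves (a).

For the other parts, let
\[
\mathcal X=\begin{pmatrix}\frac2{\eta_2}I-H&-\lambda J^\top\\-\lambda J&\lambda N\end{pmatrix},\qquad
\mathcal Y=\begin{pmatrix}H&\lambda J^\top\\-\lambda J&\lambda M\end{pmatrix}.
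\]
Substituting \eqref{eq:lin} shows that
\begin{equation}\label{eq:XY}
\mathcal X(A-I)\zeta+\mathcal Y(A+I)\zeta\ \perp\ E\qquad\text{for all }\zeta\in E .
\end{equation}
For a complex eigenvector $\zeta=(a,b)$, put $X=\zeta^*\mathcal X\zeta$ and $Y=\zeta^*\mathcal Y\zeta$. Then $(\omega-1)X+(\omega+1)Y=0$, where
\[
X=a^*\big(\tfrac2{\eta_2}I-S\big)a+\lambda\norm{N^{1/2}b-N^{-1/2}Ja}^2\ge\big(\tfrac2{\eta_2}-s\big)\norm a^2,\qquad
\re Y=a^*Ha+\lambda b^*Mb .
\]
Whenever $X\ge0$ and $\re Y>0$, we obtain
\begin{equation}\label{eq:mod}
|\omega|^2=1-\frac{4X\re Y}{|X+Y|^2}.
\end{equation}

Suppose that $|\omega|\ge1$. Each eigenvalue $\mu$ of $M$ satisfies $|\omega-1+\eta_1\mu|\le|\omega|(2-\eta_1\mu)$. In an eigenbasis of $M$, \eqref{eq:b} therefore gives $|b_i|\ge|(N^{-1}Ja)_i|$. So $\re Y\ge a^*Ra>0$. If $s\le2/\eta_2$, then \eqref{eq:mod} forces $X=0$, and hence $\omega=-1$ and $s=2/\eta_2$. This proves (b) and the first claim of (c).

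Suppose that $(A+I)\zeta=0$ and $\zeta=(A+I)\zeta_1\ne0$. By \eqref{eq:XY}, $\mathcal X\zeta\perp E$. Apply \eqref{eq:XY} to $\zeta_1$ and take the inner product with $\zeta$. Since $\mathcal X$ is symmetric, we get $\zeta^*\mathcal Y\zeta=0$, contradicting $\re Y>0$. So $-1$ is semisimple.

At nearby points, each eigenvalue is either uniformly inside the unit circle or close to $-1$. In the second case take $\norm a=1$. Then $b=N^{-1}Ja+o(1)$, so $\re Y=a^*Ra+o(1)\ge c$, while $X$ and $Y$ are bounded. Now \eqref{eq:mod} gives the last claim.
\end{proof}

The normal update has the linearization \eqref{eq:lin} without the factor $I-\Pi_v$. By the proof of (a), it is linearly unstable whenever $\eig(S)>2/\eta_2$, with the eigenvalue taken on all of $\R^n$.

\subsection{Where the Modified Update Can Rest}
\begin{lemma}[Two Potentials]\label{lem:pot}
Let $\beta=\eta_1\gamma$. There is a constant $C_0$, depending only on $L,\gamma,\eta_1$, such that
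\[
V=L_C+\frac{\beta}{4L^2\eta_2}\norm e^2,\qquad W=U+\norm e^2+4C_0\eta_2L_C,\qquad\psi=\tfrac12\norm v^2+4C_0\eta_2\inp{\nabla L_C,v}
\]
satisfy, for all small $\alpha\ge0$,
\begin{align}
V\circ F_\alpha-V&\le-c(\norm d^2+\norm e^2)+C\alpha&&\text{on bounded sets},\label{eq:V}\\
W\circ F_\alpha-W&\le-c(\norm d^2+\norm e^2)-\eta_2\alpha\psi&&\text{everywhere}.\label{eq:W}
\end{align}
\end{lemma}
\begin{proof}
Since $d\perp v$, we have $\Delta:=\norm{w'-w}^2=\eta_2^2(\norm d^2+\alpha^2\norm v^2)$. Smoothness and $\eta_2\le1/L$ give
\begin{equation}\label{eq:f}
L_C(w')\le L_C(w)-\tfrac{\eta_2}2\norm d^2-\eta_2\alpha\inp{\nabla L_C,v}+\tfrac{\eta_2}2\alpha^2\norm v^2 .
\end{equation}
The ascent step contracts $\nabla_uL_F$ by the factor $1-\beta$. So $\norm{e'}\le(1-\beta)\norm e+L\sqrt\Delta$, and by convexity of the square,
\begin{equation}\label{eq:e}
\norm{e'}^2\le(1-\beta)\norm e^2+L^2\Delta/\beta .
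\end{equation}
Finally, $\norm{\nabla U(w)-v}\le L\norm e/\gamma$ and $\norm{\nabla^2U}\le L+L^2/\gamma$. Therefore, for some $C_1=C_1(L,\gamma,\eta_1)$,
\begin{equation}\label{eq:U}
U(w')\le U(w)-\eta_2\alpha\norm v^2+\tfrac\beta2\norm e^2+C_1\Delta .
\end{equation}
Combining \eqref{eq:f} and \eqref{eq:e} gives \eqref{eq:V}. With $C_0=C_1+L^2/\beta$, the three inequalities give
\[
W\circ F_\alpha-W\le-\tfrac\beta2\norm e^2-C_0\eta_2^2\norm d^2-\eta_2\alpha\psi-\eta_2\alpha\big(\tfrac12-3C_0\eta_2\alpha\big)\norm v^2 .\qedhere
\]
\end{proof}

On bounded sets the perturbation changes $V$ and $W$ by $O(\sigma_t)=o(\alpha_t)$. So $V$ can fall quickly but can only rise slowly.

\begin{definition}[Resting Point]
Let $n_t=\lceil t^{p/3}\rceil$. A \emph{window} is a time interval $[t,t+n_t]$. A point $\bar\theta$ is a \emph{resting point} of a run if the iterates converge uniformly to $\bar\theta$ along a sequence of windows with $t\to\infty$.
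\end{definition}
\noindent Passing to the limit in \eqref{eq:alg} shows that a resting point has $e=0$, and also $d=0$ if $v\ne0$.

\begin{lemma}[Existence of Resting Points]\label{lem:rest}\leavevmode
\begin{enumerate}[label=(\alph*),nosep]
\item Suppose that on a sequence of windows with $t\to\infty$, the iterates are uniformly bounded and $\sum_{i=t}^{t+n_t-1}(\norm{d_i}^2+\norm{e_i}^2)=O(n_t\alpha_t)$. Then a subsequence of these windows converges to a resting point.
\item Every bounded run has a resting point at which $\psi\le0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each step has length $O(\norm{d_i}+\norm{e_i}+\alpha_i)$. By Cauchy--Schwarz, the path in a window has length $O(n_t\sqrt{\alpha_t})=O(t^{-p/6})$. Compactness gives (a).

For (b), cut time into consecutive windows, and let $\Sigma_j$ be the sum of $\alpha_i$ over the steps of window $j$. Since $W$ is bounded on the run and $\sum_j\Sigma_j=\infty$, there is a subsequence of windows over which $W$ changes by at least $-o(\Sigma_j)$. On these windows \eqref{eq:W} gives
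\[
c\sum_i(\norm{d_i}^2+\norm{e_i}^2)+\eta_2\sum_i\alpha_i\psi(\theta_i)\le o(\Sigma_j).
\]
As $\psi$ is bounded, (a) yields a resting point. Dividing by $\Sigma_j$ shows that $\psi\le0$ there.
\end{proof}

Call a point \emph{repelling} if one of the following holds there:
\begin{enumerate}[label=(\roman*),nosep]
\item $v\ne0$ and $DF_0$ has an eigenvalue of modulus greater than $1$;
\item $v=0$, $\nabla L_C\ne0$ and $G[\eta_1I]\,|(\nabla L_C)^\perp\ne0$.
\end{enumerate}

\begin{lemma}[Avoidance]\label{lem:avoid}
Almost surely, no repelling point is a resting point.
\end{lemma}
\begin{proof}
Fix a repelling point $\bar\theta$. For two points $\theta,\tilde\theta$, let $\delta$ denote the value of a quantity at $\theta$ minus its value at $\tilde\theta$. We claim that there is a matrix $D$ of spectral radius greater than $1$ with the following property. For each $\varepsilon>0$ there is a ball $O$ around $\bar\theta$ such that, if $\alpha$ is small and $\theta,\tilde\theta,F_\alpha(\theta),F_\alpha(\tilde\theta)\in O$, then
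\begin{equation}\label{eq:cone}
\norm{\delta F_\alpha-\tau D\,\delta\theta}\le\varepsilon|\tau|\norm{\delta\theta}\quad\text{for some real $\tau$ with }|\tau|\ge1 .
\end{equation}
In case (i), take $D=DF_0(\bar\theta)$ and $\tau=1$.

In case (ii), let $o(\cdot)$ refer to the limit in which $O$ shrinks and $\alpha\to0$. The steps are short, so $d,\tilde d=o(1)$. Thus $h=\Pi_v\nabla L_C=\nabla L_C-d$ and $\tilde h$ both tend to $\nabla L_C(\bar w)\ne0$. In particular $v$ is parallel to $h$, and $\tilde h=\tilde\lambda\tilde v$ with $|\tilde\lambda|\to\infty$. These facts, together with $d\perp h$ and $\tilde d\perp\tilde h$, give the exact identities
\[
(I-\Pi_h)\,\delta h=\tilde\lambda(I-\Pi_h)\,\delta v,\qquad\inp{\delta h,h}=\inp{\delta\nabla L_C,h}+\inp{\tilde d,\delta h}.
\]
So $\delta h=\tilde\lambda(I-\Pi_h)\delta v+O(\norm{\delta\theta})+o(\norm{\delta h})$. Let $P$ be the projection onto $\nabla L_C(\bar w)^\perp$, and evaluate all matrices at $\bar\theta$. Then
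\[
\delta h=\tilde\lambda\big(P(\nabla^2_{ww}L_F\,\delta w+J^\top\delta u)+o(\norm{\delta\theta})\big).
\]
The update gives $\delta w'=\eta_2\delta h+O(\norm{\delta\theta})$ and $\delta u'=\eta_1(J+o(1))\delta w'+O(\norm{\delta\theta})$. Hence
\[
\delta F_\alpha=\eta_2\tilde\lambda\big(D_0\,\delta\theta+o(\norm{\delta\theta})\big),\qquad
D_0=\begin{pmatrix}I\\\eta_1J\end{pmatrix}P\begin{pmatrix}\nabla^2_{ww}L_F&J^\top\end{pmatrix}.
\]
The nonzero eigenvalues of $D_0$ are those of $PG[\eta_1I]P$, which is symmetric and nonzero. So a fixed large multiple of $D_0$ satisfies the claim.

Split the space into $D$-invariant subspaces $E_+\oplus E_-$, where $E_+$ belongs to the eigenvalues of largest modulus. In suitable norms, $D$ expands $E_+$ by at least $\varrho_+>1$ and has norm at most $\varrho_-<\varrho_+$ on $E_-$. For small $\varepsilon$, \eqref{eq:cone} shows that the cone $\norm{\delta\theta_-}\le\norm{\delta\theta_+}$ is preserved. Inside this cone, $\norm{\delta\theta_+}$ grows at each step by a factor of at least some $\varrho>1$.

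Let $O'$ be the concentric open ball of half the radius, and let $t$ be large. Condition on $\theta_{t-1}$ and on $\xi_t,\dots,\xi_{t+n_t-1}$. Then $\theta_t$ is uniform in a ball of radius $\sigma_{t-1}$. Suppose that two values of $\theta_t$ differ by a vector in $E_+$ and both keep the run in $O'$ throughout the window. Then they are within $C\varrho^{-n_t}$ of each other. Integrating over parallel lines in a direction of $E_+$ gives
\begin{equation}\label{eq:prob}
\mathbb P\big[\theta_i\in O'\text{ for all }i\in[t,t+n_t]\big]\le C\varrho^{-n_t}/\sigma_{t-1}.
\end{equation}
This decays faster than any power of $t$. By Borel--Cantelli, $O'$ almost surely contains no resting point. Countably many such balls cover all repelling points.
\end{proof}

\begin{theorem}[No Exact Fairness]\label{thm:nofair}
Almost surely, the classifiers $w_t$ in \eqref{eq:alg} do not converge to any fair $w$ with $\nabla L_C(w)\ne0$ and $\operatorname{rank}\nabla^2U(w)\ge2$.
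\end{theorem}
\noindent The projection protects one direction, and a second direction of unfairness is enough to cause instability.
\begin{proof}
If $w_t\to w$, then $e_t\to0$ by \eqref{eq:e}. So $\theta_t\to(w,0)$, which is then a resting point. By \eqref{eq:kernel}, $G[\eta_1I]$ is positive semidefinite of rank at least two there. Its quadratic form cannot vanish on a hyperplane, so $(w,0)$ is repelling. Apply Lemma~\ref{lem:avoid}.
\end{proof}

\subsection{Convergence to the Edge}
We first choose coordinates near a strict frontier point. On $\Gamma$ we have $V=L_C$ and $\nabla V=(-\lambda v,0)$. So there are smooth coordinates $(r,\ell)$ with $\ell=V$ and $\Gamma=\{r=0\}$. In a small neighborhood and for small $\alpha\geq0$, the map $F_\alpha$ satisfies
\begin{equation}\label{eq:local}
r'=A(\ell)r+O(\norm r^2+\alpha),\qquad c\alpha-C\norm r^2\le\ell'-\ell\le C\alpha-c\norm r^2 .
\end{equation}
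Here $A(\ell)$ represents the map $A$ of Lemma~\ref{lem:lin} at $\Gamma(\ell)$, because $E$ is tangent to the level set of $V$.

For the upper bound, note that $T(1)\succ0$, so $A(\ell)-I$ is invertible. This gives $\norm r\le C\norm{F_0(\theta)-\theta}\le C(\norm d+\norm e)$, and \eqref{eq:V} applies. For the lower bound, $V\circ F_0-V$ is smooth, nonpositive and zero on $\Gamma$, so it is $O(\norm r^2)$. Also, the derivative of $V\circ F_\alpha$ in $\alpha$ equals $\eta_2\lambda\norm v^2>0$ on $\Gamma$ at $\alpha=0$. Since $\sigma_t=o(\alpha_t)$, \eqref{eq:local} also holds for the perturbed steps at late times.

\begin{lemma}[Progress on the Stable Side]\label{lem:ratchet}
Let $\Gamma(\bar\ell)$ be a strict point of the chart with $s<2/\eta_2$. There are a Euclidean norm $|\cdot|$ and a constant $K$ such that, for $\theta_t$ near $\Gamma(\bar\ell)$ and $t$ large,
\[
|r_{t+1}|\le(1-c)|r_t|+C\alpha_t,\qquad\hat\ell_{t+1}\ge\hat\ell_t+c\alpha_t,\qquad\text{where }\hat\ell=\ell-K|r|^2 .
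\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:lin}(b), choose a norm in which $A(\bar\ell)$ is a strict contraction. The first inequality follows from \eqref{eq:local}. It implies $|r_{t+1}|^2\le(1-c)|r_t|^2+C\alpha_t^2$. For large $K$, this and the lower bound in \eqref{eq:local} give the second.
\end{proof}

The next lemma rules out an oscillation that starts at the edge and sustains itself into the stable region.

\begin{lemma}[No Escape]\label{lem:escape}
An edge point $\Gamma(\ell_*)$ has a neighborhood $O$ with the following property. Every sequence $(\theta^j)_{j\le0}$ in $O\cap\{V\le\ell_*\}$ with $\theta^{j+1}=F_0(\theta^j)$ lies on $\Gamma$.
\end{lemma}
\begin{proof}
Shift $\ell$ so that $\ell_*=0$. By Lemma~\ref{lem:lin}(c), a linear change of $r$ depending smoothly on $\ell$ gives $r=(x,y)$ and $A(\ell)=\operatorname{diag}(A_1(\ell),A_2(\ell))$. Here $A_1(0)=-I$, and $|A_2(\ell)|\le\vartheta<1$ in a suitable norm.

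Write $A_1(\ell)=-(I+\ell B+O(\ell^2))$. Each eigenvalue $\mu$ of $B$ gives an eigenvalue $-(1+\ell\mu+o(\ell))$ of $A_1(\ell)$. By Lemma~\ref{lem:lin}(c) and \eqref{eq:trans}, its modulus is at most $1-c|\ell|$ for small $\ell<0$. So $\re\mu>0$. Choose an inner product with $\inp{Bx,x}\ge c|x|^2$. Then
\begin{equation}\label{eq:A1}
|A_1(\ell)|\le1-c|\ell|\qquad\text{for small }\ell\le0 .
\end{equation}

We first bound $y$. Under $F_0$ we have $|y'|\le\vartheta|y|+C_2(|x|^2+|y|^2)$ and $x'=-x+o(|x|+|y|)$, where $o(\cdot)$ refers to shrinking $O$. Fix $\vartheta'\in(\vartheta,1)$ and $K>C_2/(1-\vartheta')$, and put $\phi=|y|-K|x|^2$. For small $O$,
\[
\phi'\le(\vartheta+o(1))|y|-(K-C_2-o(1))|x|^2\le\vartheta'\phi .
\]
Since $\phi$ is bounded, iterating from the distant past gives $\phi\le0$. Thus $|y|\le K|x|^2$ along the sequence.

Taylor expansion now gives, along the sequence,
\[
x'=A_1(\ell)x+\mathcal Q(x)+O(|\ell||x|^2+|x|^3),\qquad\ell'=\ell+O(|x|^2),
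\]
for a fixed homogeneous quadratic map $\mathcal Q$. Since $A_1(0)=-I$ and $\mathcal Q(-x)=\mathcal Q(x)$, the quadratic terms cancel after two steps:
\[
x''=A_1(\ell)^2x+O(|\ell||x|^2+|x|^3).
\]
By \eqref{eq:A1}, for small $O$,
\[
|x''|\le|x|\big(1-c|\ell|+C|\ell||x|+C|x|^2\big)\le|x|(1+C|x|^2).
\]
By \eqref{eq:local}, $\ell$ falls by at least $c|x|^2$ at each step, so $\sum_j|x^j|^2<\infty$. Hence $|x^j|\le C|x^{j-2i}|$ for all $i\ge0$, and the right side tends to $0$ as $i\to\infty$. Therefore $x^j=0$ and $y^j=0$.
\end{proof}

\begin{theorem}[Convergence to the Edge]\label{thm:edge}
Let $\theta_*$ be an edge point, and fix an approach arc for it.
\begin{enumerate}[label=(\alph*),nosep]
\item Almost surely, if \eqref{eq:alg} has a limit point on the arc, then $\theta_t\to\theta_*$.
\item For every $\varepsilon>0$ there are $\delta>0$ and $t_0$ such that a run started at any time $t\ge t_0$, within distance $\delta$ of the arc, converges to $\theta_*$ with probability at least $1-\varepsilon$.
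\end{enumerate}
\end{theorem}
\noindent The point $\theta_*$ is determined by the two losses and the two learning rates. Part (b) covers a warm start with a small initial weight.
\begin{proof}
We work on the event of Lemma~\ref{lem:avoid}.

\emph{Step 1: if a point of the arc is a limit point, then so is $\theta_*$.} Let $\bar\ell$ be the largest parameter of a limit point on the arc, and suppose that $\bar\ell<\ell_*$. Take a box $\{|r|\le\delta,\ |\ell-\bar\ell|\le\delta\}$ on which Lemma~\ref{lem:ratchet} holds, with $\bar\ell+\delta<\ell_*$. Choose times $t_j\to\infty$ with $\theta_{t_j}\to\Gamma(\bar\ell)$.

From $t_j$ until the run leaves the box, $r_t$ and the step lengths are uniformly $o(1)$ as $j\to\infty$. Moreover, $\hat\ell$ rises by at least $c\alpha_t$ per step. Since $\sum\alpha_t=\infty$, the run does leave, and the exit points converge to $\Gamma(\bar\ell+\delta)$. This contradicts the choice of $\bar\ell$.

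\emph{Step 2: if $a_j\to\infty$ and $\theta_{a_j}\to\theta_*$, then $\sup_{t\ge a_j}\norm{\theta_t-\theta_*}\to0$.} Take a small closed coordinate box $O$ around $\theta_*$ on which Lemma~\ref{lem:escape} holds. All fixed points of $F_0$ in $O$ lie on $\Gamma$. Those with $\ell\le\ell_*$ lie on the arc, and those with $\ell>\ell_*$ are repelling by Lemma~\ref{lem:lin}(a).

Suppose that the claim fails. After passing to a subsequence, the run leaves a fixed small ball around $\theta_*$ at a first time $b_j>a_j$. By continuity of the update near $\theta_*$, we may assume that $\theta_t\in O$ on $I_j=[a_j,b_j]$. Let $\Omega$ be the set of all subsequential limits of points $\theta_{t_j}$ with $t_j\in I_j$.

We first show that $V\le\ell_*$ on $\Omega$. Otherwise, for some $\delta>0$, the value of $V$ exceeds $\ell_*+2\delta$ in infinitely many $I_j$. Recall that $V$ rises by at most $C\alpha_t$ per step. So these $I_j$ contain a subinterval on which $V\ge\ell_*+\delta$ and over which $V$ rises by at least $\delta-o(1)$. Cut it into consecutive windows and a remainder shorter than a window. Over the remainder, $V$ rises by at most $o(1)$. Hence there is a full window at whose end $V$ is at least as large as at its start. By \eqref{eq:V} and Lemma~\ref{lem:rest}(a), these windows produce a resting point in $O$ with $V\ge\ell_*+\delta$. That point is repelling, a contradiction.

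Next, each point of $\Omega$ has an $F_0$-preimage in $\Omega$. If $t_j>a_j$ infinitely often, take a limit point of $\theta_{t_j-1}$. Otherwise the point is the fixed point $\theta_*$. Lemma~\ref{lem:escape} therefore gives $\Omega\subset\Gamma$. So $r_t$ and the step lengths tend to $0$ uniformly on $I_j$.

Along a subsequence, $\theta_{b_j}\to\Gamma(\ell_1)$ with $\ell_1<\ell_*$. Choose $\bar\ell\in(\ell_1,\ell_*)$, and let $\hat\ell$ be the function of Lemma~\ref{lem:ratchet} at $\Gamma(\bar\ell)$. For large $j$ there is a time $t_j\in[a_j,b_j)$ with $\hat\ell_{t_j}\ge\bar\ell>\hat\ell_{t_j+1}$. Then $\theta_{t_j}\to\Gamma(\bar\ell)$, and Lemma~\ref{lem:ratchet} says that $\hat\ell$ increases at this step. This contradiction completes Step 2 and proves (a).

\emph{Step 3: proof of (b).} If (b) fails, then for each $j$ there is a run, started at a time at least $j$ and within $1/j$ of the arc, that fails to converge to $\theta_*$ with probability greater than $\varepsilon$. Take these runs to be independent. Almost surely, infinitely many of them fail.

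At most $t$ runs are active at time $t$, so \eqref{eq:prob} is summable over all runs and all times after their starts. Thus Lemma~\ref{lem:avoid} remains true when the windows may come from different runs. Steps 1 and 2 concern sequences of time intervals tending to infinity, and they do not use that these intervals belong to one run. Apply them to the failing runs, whose starting points accumulate on the arc. We find a failing run that eventually stays in $O$. By Lemma~\ref{lem:rest}(b), it has a resting point in $O$. This point is not repelling, so it lies on the arc. By (a) the run converges to $\theta_*$, a contradiction.
\end{proof}

\begin{remark}[One-sided projection]
The proof uses the update only near the arc. There, for $k=0$, it coincides with the dynamic barrier update of \cite{cao}. So Theorem~\ref{thm:edge} also holds for that method, with the schedule and perturbation of \eqref{eq:alg}.
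\end{remark}

\subsection{The Price of Fairness}
Let $\mathcal F$ be the set of fair classifiers. For $\bar w\in\mathcal F$, define at $(\bar w,0)$
\[
\kappa=\eig\big(G[N^{-1}]\,\big|(\nabla L_C)^\perp\big),\qquad\chi=\nabla L_C^\top(\nabla^2U)^+\nabla L_C,
\]
where $^+$ denotes the pseudoinverse.

\begin{theorem}[Price of Fairness]\label{thm:price}
Fix $\eta_1$ and a compact set $\mathcal K\subset\R^n$. Assume that
\begin{enumerate}[label=(\roman*),nosep]
\item every critical point of $U$ in $\mathcal K$ is a regular fair point of rank at least two;
\item at every critical point in $\mathcal K$ of the restriction of $L_C$ to $\mathcal F$, the Hessian of the restriction is nonsingular and $\nabla L_C\ne0$.
\end{enumerate}
Then there is $\bar\eta>0$, independent of $\alpha_0,p,\sigma_0,q$, such that the following holds for $\eta_2<\bar\eta$. Each local minimizer $\bar w\in\mathcal K$ of $L_C$ on $\mathcal F$ has $\kappa,\chi>0$ and an associated edge point $(w_*,u_*)$, with $w_*=\bar w+O(\eta_2)$ and
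\begin{equation}\label{eq:price}
U(w_*)=\frac{\kappa^2\chi}8\,\eta_2^2+O(\eta_2^3),\qquad L_C(w_*)=L_C(\bar w)-\frac{\kappa\chi}2\,\eta_2+O(\eta_2^2).
\end{equation}
Almost surely, if $w_t\in\mathcal K$ for all large $t$, then $\theta_t$ converges to one of these finitely many edge points.
\end{theorem}
\noindent The algorithm thus stops short of a locally optimal fair classifier by an amount proportional to $\eta_2$.
\begin{proof}
\emph{Step 1: a resting point with a large multiplier.} If $w_t$ eventually stays in $\mathcal K$, then $e_t$ is bounded by \eqref{eq:e}, and so is $u_t$. Lemma~\ref{lem:rest}(b) gives a resting point with $\psi\le0$. Almost surely it is not repelling.

At this point $e=0$, so $v=\nabla U$. If $v=0$, then the point is fair by (i) and has $\nabla L_C\ne0$ by (ii). It would then be repelling, as in Theorem~\ref{thm:nofair}. So $v\ne0$ and $\nabla L_C=-\lambda v$ for some real $\lambda$. The inequality $\psi\le0$ says that $\lambda\ge1/(8C_0\eta_2)$. Hence this is a frontier point with $\rho:=1/\lambda\le8C_0\eta_2$.

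\emph{Step 2: the frontier for small $\rho$.} Near a regular fair point, put $\nu=g(w)/\rho$. The frontier equation $\rho\nabla L_C+\nabla U=0$ becomes
\begin{equation}\label{eq:kkt}
\nabla L_C+Dg^\top\nu=0,\qquad g=\rho\nu .
\end{equation}
For $\rho=0$, its solutions are the critical points of $L_C$ on $\mathcal F$ and their multipliers. By (ii), there are finitely many in $\mathcal K$. At each of them, $\Lambda=\nabla^2L_C+\sum_i\nu_i\nabla^2g_i$ is nonsingular on $\mathcal T=\ker Dg$. The implicit function theorem gives a unique smooth branch $(w(\rho),\nu(\rho))$ through each.

There is $\rho_0>0$, independent of $\eta_2$, such that every frontier point over $\mathcal K$ with $\rho\le\rho_0$ lies on one of these branches. Indeed, a sequence of such points with $\rho\to0$ has a subsequence converging to a critical point of $U$, which is regular by (i). The multipliers $\nu$ converge because $Dg$ has full rank, so local uniqueness applies. We will decrease $\rho_0$ as needed.

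At $\rho=0$ we have $\nabla^2U=Dg^\top Dg$, so $\norm{\nu(0)}^2=\chi>0$. Differentiating \eqref{eq:kkt} gives $Dg\,\dot w(0)=\nu(0)$. Therefore, along a branch,
\begin{equation}\label{eq:branch}
U=\tfrac12\chi\rho^2+O(\rho^3),\qquad\frac{dL_C}{d\rho}=-\chi+O(\rho),\qquad\nabla^2(L_C+\lambda U)=\Lambda+\lambda Dg^\top Dg .
\end{equation}

\emph{Step 3: which branches are strict.} Let $\bar w=w(0)$. If $\bar w$ is not a local minimizer on $\mathcal F$, then $\Lambda$ has a negative direction in $\ker Dg(w(\rho))\subset v^\perp$ for small $\rho$. By Lemma~\ref{lem:lin}(a), the branch is repelling.

If $\bar w$ is a local minimizer, write
\[
R=\Lambda+\lambda Dg^\top Dg-\lambda J^\top(M^{-1}-MN^{-2})J .
\]
By \eqref{eq:kernel}, both $Dg$ and $J$ are $O(\rho)$ on the fixed subspace $\mathcal T=\ker Dg(\bar w)$. So $R|\mathcal T\succeq cI$ for small $\rho$. Also $R=\lambda\bar G+O(1)$, where $\bar G$ is the value of $G[MN^{-2}]$ at $(\bar w,0)$. This matrix is positive semidefinite with kernel $\mathcal T$. Hence $R|\mathcal T^\perp\succeq c\lambda I$, and the off-diagonal block is $O(1)$. A Schur complement shows that $R\succ0$ for $0<\rho\le\rho_0$.

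\emph{Step 4: the edge point.} On the branch of a local minimizer,
\[
\rho s=\tilde s(\rho):=\eig\big((\rho\nabla^2L_C+G[N^{-1}])\,\big|(\nabla L_C)^\perp\big).
\]
This function is Lipschitz on $[0,\rho_0]$ and does not depend on $\eta_2$. We have $\tilde s(0)=\kappa$, which is positive by \eqref{eq:kernel} because the rank is at least two. Moreover,
\[
\frac2{\eta_2}-s=\frac2{\eta_2\rho}\Big(\rho-\frac{\eta_2}2\tilde s(\rho)\Big).
\]
For small $\eta_2$, the bracket increases with slope at least $1/2$ and has a unique zero $\rho_*=\kappa\eta_2/2+O(\eta_2^2)$. By \eqref{eq:branch}, $\rho_*$ gives an edge point satisfying \eqref{eq:price}, and $[\rho_*,\rho_0]$ gives an approach arc. The points with $0<\rho<\rho_*$ are repelling.

Take $\bar\eta\le\rho_0/(8C_0)$ small enough for this to hold on every such branch. The resting point of Step 1 then lies on one of these approach arcs, and Theorem~\ref{thm:edge}(a) finishes the proof.
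\end{proof}

\begin{remark}[What the projection gains]\label{rem:gain}
Since $\eig(S)\ge s$, every point of the branch that is fairer than $w_*$ is also linearly unstable for the normal update with the same learning rates. Repeating Step 4 on all of $\R^n$ shows more. Let $\hat\kappa=\eig(G[N^{-1}])\ge\kappa$. Any linearly stable equilibrium of the normal update on the branch has unfairness at least
\[
\big(1-O(\eta_2)\big)(\hat\kappa/\kappa)^2\,U(w_*).
\]
By eigenvalue interlacing, $\hat\kappa/\kappa$ is at most the ratio of the two largest eigenvalues of $G[N^{-1}]$. Equality holds when $\nabla L_C$ is a top eigenvector. This gives a quantitative form of the suggestion in \cite{celis} that the projection helps when the two gradients are strongly correlated.
\end{remark}

\section{Convex Models}
For convex models we can prove that the iterates are bounded, so no condition on the run is needed.

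\begin{theorem}[Dichotomy]\label{thm:convex}
In addition to the assumptions of Section~\ref{sec:model}, let $L_C$ be strongly convex and let $L_F$ be convex in $w$. Suppose that $\mathcal F$ is nonempty, that all its points are regular of rank $m$, and that the unconstrained minimizer of $L_C$ is not fair. Let $\bar w$ be the most accurate fair classifier. From every initial point, the following hold almost surely.
\begin{enumerate}[label=(\alph*),nosep]
\item If $m=1$ and $\nabla_wL_F\ne0$ almost everywhere, then $w_t\to\bar w$.
\item If $m\ge2$ and $\eta_2<\bar\eta$, then $\theta_t$ converges to the edge point associated with $\bar w$, which satisfies \eqref{eq:price}. Here $\bar\eta>0$ depends only on $L_C$, $L_F$ and $\eta_1$.
\end{enumerate}
\end{theorem}
\noindent For the linear adversary, the gaps between mean scores in case (b) converge to a vector of norm
\[
\norm{Qw_*}=\frac{\eta_1\eta_2}{2(2-\eta_1)}\norm{QP}^2\sqrt\chi+O(\eta_2^2),
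\]
where $P$ projects onto $\nabla L_C(\bar w)^\perp$. To leading order, a faster adversary makes the final classifier \emph{less} fair.
\begin{proof}
\emph{Boundedness.} We claim that outside a compact set,
\begin{equation}\label{eq:out}
-\inp{\nabla L_C,v}\le C(\norm d^2+\norm e^2).
\end{equation}
Put $x=w-\bar w$. We have $\norm v\le C(\norm x+\norm e)$. For some $R_0$ and $c_1>0$, $\norm x\ge R_0$ implies $\inp{\nabla L_C,x}\ge c_1\norm x^2$ and $\norm{\nabla L_C}\le C\norm x$. The set $\{\norm x\le R_0,\ \norm e\le1\}$ is compact. The claim is immediate if $\norm x\le R_0$ and $\norm e\ge1$, and also if $\norm x\ge R_0$ and $\norm d\ge c_1\norm x/2$.

In the remaining case, $h=\nabla L_C-d$ satisfies $\inp{h,x}\ge c_1\norm x^2/2\ge c\norm h^2$. We may assume that the left side of \eqref{eq:out} is positive, so that $v=-\rho h$ with $\rho>0$. Then
\[
-c\inp{\nabla L_C,v}=c\rho\norm h^2\le\inp{v,\bar w-w}\le L_F(\bar w,u)-L_F(w,u)\le\frac{\norm e^2}{2\gamma}.
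\]
The last step uses $L_F(\bar w,u)\le0$ and $L_F(w,u)\ge U(w)-\norm e^2/(2\gamma)$. This proves \eqref{eq:out}.

By \eqref{eq:W} and \eqref{eq:out}, $W\circ F_\alpha\le W$ outside a compact set for all small $\alpha$. Add a constant to $W$ so that $W\ge1+c\norm\theta^2$. Since $\norm{\nabla W}\le C(1+\norm\theta)$, for large $t$ we get
\[
W(\theta_{t+1})\le(1+C\sigma_t)\max\{W(\theta_t),C\}.
\]
As $\sum\sigma_t<\infty$, the run is bounded.

\emph{Proof of (b).} The function $U$ is convex, so all its critical points are fair. The set $\mathcal F$ is closed, convex and a manifold without boundary, so it is an affine subspace. Thus $\bar w$ is the only critical point of $L_C$ on $\mathcal F$. It is nondegenerate, and $\nabla L_C(\bar w)\ne0$. So Theorem~\ref{thm:price} applies to every closed ball containing $\bar w$.

In that proof, the size of $\mathcal K$ matters only in showing that frontier points lie on the branch. Here $\rho L_C+U$ is strongly convex and has only one critical point. Hence one value of $\bar\eta$ works for all balls.

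\emph{Proof of (a).} Now $\mathcal F$ is a hyperplane; let $\mathcal T$ be its direction space. The convex function $L_F(\cdot,u)$ is bounded above on $\mathcal F$, so it is invariant under translations in $\mathcal T$ \cite[Section~8]{rockafellar}. Hence $v\in\mathcal T^\perp$. After the first step each iterate has a density, so almost surely $v_t\ne0$. Then $d_t=P_{\mathcal T}\nabla L_C(w_t)$, where $P_{\mathcal T}$ projects onto $\mathcal T$.

Motion along $d_t$ changes neither $U$ nor $e$. So \eqref{eq:e} and \eqref{eq:U} hold with $\Delta=\eta_2^2\alpha^2\norm v^2$, and $W_0=U+\norm e^2$ satisfies
\[
W_0(\theta_{t+1})\le W_0(\theta_t)-\tfrac\beta2\norm{e_t}^2-\eta_2\alpha_t\norm{v_t}^2+o(\alpha_t).
\]
On a bounded set, $\norm e^2+\norm v^2$ is bounded away from zero wherever $W_0\ge\varepsilon$. At late times, $W_0$ therefore falls by at least $c(\varepsilon)\alpha_t$ while it exceeds $\varepsilon$, and it never rises by more than $o(1)$ in a step. Since $\sum\alpha_t=\infty$, we get $W_0(\theta_t)\to0$, and so $\operatorname{dist}(w_t,\mathcal F)\to0$.

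The projection $\hat w_t$ of $w_t$ onto $\mathcal F$ now obeys $\hat w_{t+1}=\hat w_t-\eta_2P_{\mathcal T}\nabla L_C(\hat w_t)+o(1)$. This is a strict contraction with fixed point $\bar w$ and vanishing errors. Hence $w_t\to\bar w$.
\end{proof}

\section{Limitations and Future Work}
Our results are asymptotic. We give no rate of convergence and report no experiments. The independence from $\alpha$ agrees with the observations of \cite{celis}, but it does not by itself explain runs of a hundred iterations. The unfairness $U$ measures only what the chosen adversary can detect, and we do not convert it into a statistical rate or a false discovery rate.

The perturbation may be smaller than any prescribed power of $t$, but our proofs need it. We do not know whether random initialization alone suffices, since slow passage through a bifurcation can delay the onset of instability \cite{baesens}. For nonconvex models we assume a warm start or confinement to a compact set.

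We do not treat minibatch gradients, simultaneous updates, a constant weight $\alpha$, the accelerated variant of \cite{celis}, or adversaries that are not strongly concave. Momentum changes the stability threshold, so it would be natural to ask how far it moves the limit towards fairness.

\end{document}
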